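# A Short Convergence Proof for Quantized Incremental Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the quantized incremental subgradient algorithm of Rabbat and Nowak, an estimate travels around a network, and each node adjusts it and rounds it before passing it on. Their main theorem bounds the limiting error and the number of cycles needed to approach it, for convex costs with bounded subgradients on a compact convex set. This paper asks: *How little is needed to prove these bounds?* We observe that a subgradient update and a rounding are steps of the same kind, and that two consecutive steps form a single step whose size is the sum of their sizes. A whole cycle is therefore one step, and both bounds follow from one telescoping sum. The original constants are recovered exactly under the premise used in the original proof, namely that rounding to a lattice of width $\Delta$ in $\mathbb{R}^d$ moves a point by at most $\sqrt d\Delta$. For thin constraint sets this premise can fail, and we show that the theorem as printed can fail with it. A small change to the quantizer gives the original bounds on every nonempty compact convex set.

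**Index Terms**

Distributed optimization, incremental subgradient methods, quantization, Fejér monotonicity.

## I. Introduction

Many estimation problems in sensor networks call for minimizing an average of $n$ convex costs, each known to one node. An incremental algorithm does this by passing an estimate around a cycle and letting each node take a subgradient step on its own cost. Messages have finite length, so the estimate must be rounded at every hop. Rabbat and Nowak [1, Theorem 3] analyzed this procedure and found that rounding enlarges the error bound but leaves the bound on the number of cycles unchanged. This paper gives a simpler proof.

To see the basic idea, consider two consecutive updates, of lengths at most $s$ and $t$. There are three losses to account for in the squared distance to a minimizer:

1) The first update loses $s^2$, as in the ordinary subgradient method.
2) The second update loses $t^2$.
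3) The second update starts up to $s$ away from the initial point. Measuring its progress at the initial point instead loses $2st$.

The total is $(s+t)^2$, which is the loss of a single update of length $s+t$. Roundings obey the same rule. Thus the $n$ updates and $n$ roundings of a cycle merge into one step, and the error bound can be read off by adding their sizes.

The statement in [1] needs one correction. Its proof uses the claim that every feasible point lies within $\sqrt d\Delta$ of a feasible lattice point. This does not follow from the listed assumptions, and without it the theorem is false. We therefore prove the theorem for an arbitrary bound $\delta$ on the rounding error. Whenever the claim holds, $\delta=\sqrt d\Delta$ gives exactly the bounds of [1].

Section II fixes the assumptions, and Section III reviews earlier analyses. The theorem is stated in Section IV. Section V gives the counterexample, Section VI discusses when the rounding bound holds, and Section VII concludes. The complete proof of the theorem is in the appendix.

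## II. Problem Statement and Assumptions

The goal is to minimize

$$f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta)$$

over a set $\Theta\subset\mathbb{R}^d$. Norms are Euclidean. A subgradient of $f_i$ at $u$ is a vector $g$ with $f_i(v)\ge f_i(u)+\langle g,v-u\rangle$ for all $v$, and $\partial f_i(u)$ is the set of such vectors. Following [1], we suppose that

(A1) each $f_i$ is convex and has a subgradient at every point of $\Theta$, and all these subgradients have norm at most $C_0$,

(A2) $\Theta$ is a nonempty compact convex set, whose diameter we denote by $B$, and

(A3) $f^*=\inf_{\theta\in\Theta}f(\theta)$ is finite.

We use two elementary facts. First, each $f_i$ is $C_0$-Lipschitz on $\Theta$, because for $u,v\in\Theta$ and $g\in\partial f_i(u)$,

$$f_i(u)-f_i(v)\le\langle g,u-v\rangle\le C_0\|u-v\|. \tag{1}$$

In particular, the set $\Theta^*$ of minimizers is nonempty and compact. Second, the nearest-point projection $\mathcal P_\Theta$ satisfies

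$$\|\mathcal P_\Theta[y]-\theta\|\le\|y-\theta\|\qquad(y\in\mathbb{R}^d,\ \theta\in\Theta). \tag{2}$$

Indeed, $p=\mathcal P_\Theta[y]$ is the point of the segment $[p,\theta]$ closest to $y$. Hence $\langle y-p,p-\theta\rangle\ge0$, and expanding $\|(y-p)+(p-\theta)\|^2$ gives (2).

## III. Earlier Analyses of Incremental Algorithms

Incremental subgradient methods go back to Kibardin [2]; see [3] for a survey. In the unquantized method with step size $\alpha>0$, nodes $i=1,\dots,n$ in turn replace the current estimate $u$ by $\mathcal P_\Theta[u-\alpha g/n]$, where $g\in\partial f_i(u)$. Let $\theta_k$ be the estimate after $k$ cycles, starting from $\theta_0\in\Theta$.

*Theorem 1 (Nedić and Bertsekas [4], [5]):* Assume (A1)–(A3). The unquantized method satisfies $\liminf_k f(\theta_k)\le f^*+\alpha C_0^2/2$. Moreover, for $\epsilon>0$ and $K=\lfloor\mathrm{dist}(\theta_0,\Theta^*)^2/(\alpha\epsilon)\rfloor$,

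$$\min_{0\le k\le K}f(\theta_k)\le f^*+\frac{\alpha C_0^2+\epsilon}{2}.$$

We do not use this result. It is the case $\delta=0$ of Theorem 2 below.

The argument of [4] set the pattern for later work. One expands the squared distance at each node, bounds how far each intermediate estimate has drifted from the start of the cycle, inserts these bounds into a sum over the nodes, and regroups the result into a square. Rabbat and Nowak [1, Lemmas 1 and 2] carry the rounding error through each of these stages, and then prove their two bounds by separate contradiction arguments. Ram, Nedić, and Veeravalli [6, Lemma 3.1 and Theorem 3.4] follow the same pattern for random errors in the subgradients. Deterministic errors are studied by Kiwiel [7] and by Nedić and Bertsekas [8].

The closest precedents for our notion of a step are abstract descriptions of a full iteration. The optimality operators of Helou and De Pierro [9] are defined by a squared-distance inequality and a bound on displacement, as our steps are. The modified Fejér sequences of Lin, Rosasco, Villa, and Zhou [10] are defined by a similar inequality. To apply these frameworks to an incremental method, one still has to establish the inequality for a cycle. This is done by a drift calculation in [11, Lemmas 4.1 and 4.2], and by citation in [10, Theorem 3.5].

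Our addition is to let a single number bound the displacement, the Lipschitz constant, and the square root of the loss. The resulting property is preserved under composition, and it holds for rounding as well as for subgradient updates. We have not seen this observation in earlier work. The estimate for one subgradient update and the final telescoping sum are classical, and the use of Lipschitz continuity to compare costs within a cycle comes from [4].

## IV. The Quantized Incremental Algorithm

Let $R:\Theta\to\Theta$ be a rounding map. Starting from any $\theta_0\in\Theta$, cycle $k\ge1$ sets $\vartheta_{0,k}=\theta_{k-1}$, computes

$$\vartheta_{i,k}=R\big[\mathcal P_\Theta[\vartheta_{i-1,k}-\alpha g_{i,k}/n]\big],\qquad g_{i,k}\in\partial f_i(\vartheta_{i-1,k}), \tag{3}$$

for $i=1,\dots,n$, and returns $\theta_k=\vartheta_{n,k}$. In [1], $R$ selects a nearest point of $\Theta_q=\Theta\cap\Lambda$, where $\Lambda=\Delta\mathbb{Z}^d$. For that choice to be defined, $\Theta_q$ must be nonempty.

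*Theorem 2:* Assume (A1)–(A3), and let $\delta$ be any number such that

$$\|R[\theta]-\theta\|\le\delta\qquad\text{for all }\theta\in\Theta. \tag{4}$$

Put

$$E=\frac{(\alpha C_0+n\delta)^2+2n\delta B}{2\alpha}.$$

Then the iterates of (3) satisfy

$$\liminf_{k\to\infty}f(\theta_k)\le f^*+E, \tag{5}$$

and, for every $\epsilon>0$,

$$\min_{0\le k\le K}f(\theta_k)\le f^*+E+\frac\epsilon2,\qquad K=\left\lfloor\frac{\mathrm{dist}(\theta_0,\Theta^*)^2}{\alpha\epsilon}\right\rfloor. \tag{6}$$

The appendix contains the proof.

With $\delta=\sqrt d\Delta$, these are precisely the conclusions (5)–(7) of [1, Theorem 3]. Condition (4) is then the rounding bound asserted in part 1 of [1, Lemma 1].

The proof also explains the form of $E$. A cycle consists of $n$ updates of size $\alpha C_0/n$ and $n$ roundings of size $\delta$, so it is a step of size $\alpha C_0+n\delta$, and it loses the square of this number. The remaining term $2n\delta B$ appears because each rounding may point directly away from the minimizer.

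Updates and roundings are examined separately, so the proof never expands an expression containing both. The mixed error terms, the node-by-node drift bounds, their summation, and the regrouping into a square are all replaced by one lemma about two steps. Neither contradiction argument is needed.

## V. Example: A Thin Constraint Set

We now show that (A1)–(A3) alone do not justify taking $\delta=\sqrt d\Delta$ for the quantizer of [1]. Let $d=2$ and $\Delta=1$, and let $\Theta$ be the triangle with vertices

$$(0,0),\qquad(100,1/3),\qquad(100,2/3).$$

Every point of $\Theta$ other than the origin has second coordinate strictly between $0$ and $1$. Hence $\Theta_q=\{(0,0)\}$.

Take $n=1$ and $f_1(\theta)=-\theta(1)$, the negative of the first coordinate. Assumptions (A1)–(A3) hold with $C_0=1$, $B<101$, and $f^*=-100$. Starting from the origin, the algorithm never moves, so $f(\theta_k)-f^*=100$ for all $k$. However, for $\alpha=10$ the error bound printed in [1] is

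$$\frac{(10+\sqrt2)^2+2\sqrt2B}{20}<\frac{11.5^2+303}{20}<22.$$

The limiting bound therefore fails, and so does the finite-time bound with $\epsilon=2$. Some control of the rounding error is thus required by the statement itself, whatever proof is used.

## VI. Discussion of the Rounding Bound

### A. The Original Quantizer

Suppose that $\Theta_q$ is nonempty and that $R$ selects a nearest point of $\Theta_q$. Then Theorem 2 always applies with $\delta=\max_{\theta\in\Theta}\mathrm{dist}(\theta,\Theta_q)$. It applies with $\delta=\sqrt d\Delta$ in each of the following cases.

1) *$\Theta$ is a box with sides parallel to the axes.* This includes every problem with $d=1$. If an interval contains a multiple of $\Delta$, then each of its points is within $\Delta$ of a multiple lying in the interval. Apply this to each coordinate.
2) *$\Theta$ is a union of closed balls of radius $\sqrt d\Delta/2$.* Each such ball has diameter $\sqrt d\Delta$ and contains a lattice point nearest to its center.
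3) *$\Theta$ is a Euclidean ball.* Either the previous case applies, or $B<\sqrt d\Delta$.

### B. A Quantizer for Arbitrary Constraint Sets

The difficulty in Section V comes from requiring the transmitted point to be feasible. Instead, let the sender transmit a nearest point $\mathcal P_\Lambda[\theta]$ of the full lattice, and let the receiver project it onto $\Theta$. This is (3) with $R=\mathcal P_\Theta\circ\mathcal P_\Lambda$. By (2), for every $\theta\in\Theta$,

$$\|R[\theta]-\theta\|\le\|\mathcal P_\Lambda[\theta]-\theta\|\le\sqrt d\Delta/2.$$

For this variant, the bounds printed in [1] hold under (A1)–(A3) alone, even with $\Delta/2$ in place of $\Delta$. Each coordinate of a message is a multiple of $\Delta$ in a fixed interval of length $B+\Delta$, so there are at most $(B/\Delta+2)^d$ possible messages.

## VII. Conclusion

A cycle of the quantized incremental algorithm can be analyzed as a single step, because the sizes and gains of consecutive steps add. Under (A1)–(A3), this gives both bounds of Rabbat and Nowak, with their constants, whenever the rounding error is at most $\sqrt d\Delta$. That condition cannot simply be dropped for the original quantizer. It holds automatically if the sender rounds to the full lattice and the receiver projects.

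## Appendix

Fix a minimizer $\theta^*$ nearest to $\theta_0$. For $u,v\in\Theta$, call $u\to v$ a *step of size $s$ with gain $\phi$* if $\phi:\Theta\to\mathbb{R}$ is $s$-Lipschitz, $\|v-u\|\le s$, and

$$\|v-\theta^*\|^2\le\|u-\theta^*\|^2-2\phi(u)+s^2. \tag{7}$$

*Lemma 1:* If $u\to v$ is a step of size $s$ with gain $\phi$, and $v\to w$ is a step of size $t$ with gain $\psi$, then $u\to w$ is a step of size $s+t$ with gain $\phi+\psi$.

*Proof:* By the triangle inequality, $\phi+\psi$ is $(s+t)$-Lipschitz and $\|w-u\|\le s+t$. Since $\psi$ is $t$-Lipschitz and $\|v-u\|\le s$, we have $\psi(v)\ge\psi(u)-st$. Adding the two instances of (7) therefore gives

$$\|w-\theta^*\|^2\le\|u-\theta^*\|^2-2\big(\phi(u)+\psi(u)\big)+s^2+2st+t^2.\qquad\blacksquare$$

*Proof of Theorem 2:* An update $v=\mathcal P_\Theta[u-\alpha g/n]$, with $g\in\partial f_i(u)$, is a step of size $\alpha C_0/n$ with gain $\frac\alpha n\big(f_i-f_i(\theta^*)\big)$. Indeed, (2) gives $\|v-u\|\le\alpha C_0/n$ and

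$$\|v-\theta^*\|^2\le\|u-\theta^*\|^2-\frac{2\alpha}{n}\langle g,u-\theta^*\rangle+\Big(\frac{\alpha C_0}{n}\Big)^2,$$

while (1) gives the Lipschitz bound and $\langle g,u-\theta^*\rangle\ge f_i(u)-f_i(\theta^*)$.

A rounding $v=R[u]$ is a step of size $\delta$ with constant gain $-\delta B$, because $\|v-u\|\le\delta$ by (4), and so

$$\|v-\theta^*\|^2\le\big(\|u-\theta^*\|+\delta\big)^2\le\|u-\theta^*\|^2+2\delta B+\delta^2.$$

By repeated use of Lemma 1, the cycle $\theta_k\to\theta_{k+1}$ is a step of size $\alpha C_0+n\delta$ with gain $\alpha(f-f^*)-n\delta B$. For this step, (7) reads

$$\|\theta_{k+1}-\theta^*\|^2\le\|\theta_k-\theta^*\|^2-2\alpha\big(f(\theta_k)-f^*-E\big).$$

Summing over $k=0,\dots,N-1$ and dividing by $2\alpha N$, we obtain

$$\frac1N\sum_{k=0}^{N-1}f(\theta_k)\le f^*+E+\frac{\mathrm{dist}(\theta_0,\Theta^*)^2}{2\alpha N}.$$

The lower limit of a sequence is at most the lower limit of its averages, so letting $N\to\infty$ proves (5). For $N=K+1$ the last term is less than $\epsilon/2$, and a minimum is at most an average, which proves (6). $\blacksquare$

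## References

[1] M. G. Rabbat and R. D. Nowak, "Quantized incremental algorithms for distributed optimization," *IEEE Journal on Selected Areas in Communications*, vol. 23, no. 4, pp. 798–808, 2005.

[2] V. Kibardin, "Decomposition into functions in the minimization problem," *Automation and Remote Control*, vol. 40, pp. 1311–1323, 1980.

[3] D. P. Bertsekas, "Incremental gradient, subgradient, and proximal methods for convex optimization: A survey," arXiv:1507.01030, 2015.

[4] A. Nedić and D. P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM Journal on Optimization*, vol. 12, no. 1, pp. 109–138, 2001.

[5] ——, "Convergence rate of incremental subgradient algorithms," in *Stochastic Optimization: Algorithms and Applications*, S. Uryasev and P. Pardalos, Eds. Kluwer, 2001.

[6] S. S. Ram, A. Nedić, and V. V. Veeravalli, "Incremental stochastic subgradient algorithms for convex optimization," arXiv:0806.1092, 2008.

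[7] K. C. Kiwiel, "Convergence of approximate and incremental subgradient methods for convex optimization," *SIAM Journal on Optimization*, vol. 14, no. 3, pp. 807–840, 2004.

[8] A. Nedić and D. P. Bertsekas, "The effect of deterministic noise in subgradient methods," *Mathematical Programming*, vol. 125, pp. 75–99, 2010.

[9] E. S. Helou Neto and Á. R. De Pierro, "Incremental subgradients for constrained convex optimization: A unified framework and new methods," *SIAM Journal on Optimization*, vol. 20, no. 3, pp. 1547–1572, 2009.

[10] J. Lin, L. Rosasco, S. Villa, and D.-X. Zhou, "Modified Fejér sequences and applications," arXiv:1510.04641, 2015.

[11] R. M. de Oliveira, E. S. Helou, and E. F. Costa, "String-averaging incremental subgradients for constrained convex optimization with applications to reconstruction of tomographic images," arXiv:1610.05823, 2016.
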